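# Attention Sinks via Unrolled Subspace Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

The attention-only transformer of Wang et al. assigns one head to each subspace of a low-rank Gaussian mixture. Most tokens therefore do not belong to a given head. The existing theory sets their attention weights to zero by thresholding, whereas the implemented network uses softmax and must place this attention somewhere. We show that it ends up on a single token. Once the rescaled softmax network has denoised its input, every head develops an *attention sink*, provided that the inverse temperature $\beta$ exceeds one. The sink is the token of the head's own cluster that is most aligned with that cluster's sample mean. With $N$ tokens, it appears at depth $N^{2/\beta-1+o(1)}$ if $1<\beta<2$, and at an explicit multiple of $\log N$ if $\beta\ge 2+\eta$, where $\eta$ is the step size. With $K$ heads, the signal-to-noise ratio first rises to a power of $N$ and then falls to $1/\sqrt{K-1}$. The network without rescaling forms the same sink, permanently, on noiseless input. These sinks require no training, causal mask, or special token.

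## 1 Introduction

Many heads of trained transformers direct almost all the attention of most tokens to one position, called an attention sink [6]. A common explanation is that softmax weights sum to one, so a head with nothing to contribute must still attend somewhere [7]. This leaves open why different queries should choose the *same* key, which key they choose, and how many layers the choice takes.

The attention-only transformer (AoT) of Wang et al. [1] is a model in which these questions are precise. Tokens lie near a union of $K$ subspaces, and head $k$ sees their projections onto subspace $k$. For a token from any other subspace, this projection is pure noise. We call such a token *foreign* to the head, and call the remaining tokens the head's *own*. The analysis in [1] thresholds the softmax so that foreign tokens attend to nothing, while the experiments in [1] use plain softmax. This suggests the following question:

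> *Under softmax, where does a head of the attention-only transformer send the tokens that do not belong to its subspace?*

### 1.1 Related Works

**Attention as denoising.** Multi-head subspace self-attention (MSSA) was introduced by Yu et al. [2]. Theorem 1 of [1], also presented in [3], states that thresholded MSSA multiplies the signal-to-noise ratio (SNR) by a constant in each layer. We use the model of [1] but not that theorem. With infinitely many tokens, softmax attention is affine on Gaussian data [5] and a gated combination of affine maps on Gaussian mixtures [4]. Our effect is absent from that limit, because it grows out of the sample mean.

**Theories of attention sinks.** Guo et al. [8] and Varre et al. [9] derive sinks from training dynamics. Ran-Milo [10] proves that a softmax model solving a certain conditional task must have a sink at a marked first token. Li et al. [11] trace the first-token sink to the causal mask. Our weights are fixed, there is no mask, and the tokens of each cluster are i.i.d.

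**Token dynamics across layers.** Geshkovski et al. [12] and Alcalde et al. [13] prove that tokens cluster around "leaders" at infinite depth. They do not determine the number or identity of the leaders, or the required depth, for random high-dimensional input. Gao et al. [14] find, by simulation and mean-field arguments, a condensation in which each token attends to a few partners of its own. They also explain a $\log N$ clustering time by amplification of the sample mean, a mechanism that appears here too. The condensation threshold of a Gaussian softmax comes from Derrida's random energy model [15]; see [16] for its use in associative memories. Convergence to a key that already leads by a large margin is the familiar Hopfield retrieval step [17]. Our main task is to prove that such a lead develops.

### 1.2 Our Contributions

- **A sink created by the forward pass.** We prove that all foreign tokens of a head come to attend to one token, and we identify it (Theorems 1 and 2). We know of no earlier result that gives the identity and onset depth of a sink for unmasked random tokens.
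- **Two temperature transitions.** Sinks form for $\beta>1$ and do not form for $\beta<1$. Their depth changes from polynomial to logarithmic in $N$ between $\beta=2$ and $\beta=2+\eta$.
- **A formula for attention across condensation.** Lemma 1 describes softmax attention on Gaussian keys uniformly in the query, on both sides of the threshold. It lets us follow a query that depends on the keys.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $O(\cdot)$ for vectors and matrices refers to these norms. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. The positive constants $c,C$ depend only on fixed parameters and may change between lines.

## 2 Technical Approach and Justification

### 2.1 The Token Model

**Definition 1** ([1]). Let $C_1,\dots,C_K$ partition $[N]$ into sets of size $n=N/K$. Let $[U_1,\dots,U_K]$ have orthonormal columns, with $p$ columns in each $U_k$. For $i\in C_k$, the input token is
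$$z_i^{(0)}=U_ka_i+\sum_{j\ne k}U_je_{i,j},$$
where the $a_i\sim\mathcal N(0,I_p)$ and $e_{i,j}\sim\mathcal N(0,\delta^2I_p)$ are all independent.

Let $Z$ be the matrix of tokens and $Z_k$ its columns in $C_k$. As in [1],
$$\mathrm{SNR}(Z_k)=\frac{\|U_kU_k^TZ_k\|_F}{\|(I-U_kU_k^T)Z_k\|_F}.$$
Throughout, $K\ge2$ and $r\ge0$ are fixed, and
$$(\log N)^8\le p\le N^{o(1)},\qquad \delta=r/\sqrt p. \tag{1}$$
This lies within the regime of [1, Theorem 1]. The future sink of head $k$ is
$$s_k=\arg\max_{i\in C_k}\langle a_i,\bar a_k\rangle,\qquad \bar a_k=\frac1n\sum_{i\in C_k}a_i .$$

### 2.2 The Softmax Operator

With softmax applied to each column, let
$$\mathrm{MSSA}_\beta(Z)=\sum_{k=1}^KU_kU_k^TZ\,\mathrm{softmax}(\beta Z^TU_kU_k^TZ).$$
Fix $\eta,\beta>0$. We study the softmax iteration of [1] and its rescaled version:
$$Z^{(l+1)}=Z^{(l)}+\eta\,\mathrm{MSSA}_1(Z^{(l)}), \tag{2}$$
$$Z^{(l+1)}=\frac{Z^{(l)}+\eta\,\mathrm{MSSA}_\beta(Z^{(l)})}{1+\eta}. \tag{3}$$
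Division by $1+\eta$ keeps the signal at constant scale and stands in for normalization, as in [12, 13]. Up to a scalar in each layer, (3) is also an AoT without normalization whose query matrices are $\beta(1+\eta)^{-2l}U_k$. Conversely, (2) divided by $(1+\eta)^l$ is (3) with $\beta$ replaced by $\beta_l=(1+\eta)^{2l}$. Put
$$\alpha=\frac{\eta}{1+\eta},\qquad \rho=1-\alpha+\frac{\alpha\beta}K,\qquad \kappa=1+\frac{\alpha(\beta-1)}K .$$

**Why denoising should create a sink.** The following heuristic guides the proof. Inside a head, own tokens attend to themselves and stay fixed. A small foreign token $y$ attends almost uniformly. If $m$ is the mean of the foreign tokens, its update is approximately
$$y\mapsto\rho y+\alpha(1-1/K)m+\alpha\bar a_k/K.$$
Differences between foreign tokens are thus multiplied by $\rho$, and their mean by $\kappa$. For $1<\beta<K$ we have $\rho<1<\kappa$. The foreign tokens merge into one query, which grows along $\bar a_k$ until its softmax condenses.

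## 3 Main Results

### 3.1 Sinks in the Rescaled Transformer

For $1<\beta<K$, define
$$r_*^2=\frac2{\beta^2}\log\frac{K-1}{\beta-1},\qquad T=\frac{\log N}{2\log\kappa},\qquad J=\Big\lfloor\frac{\log p}{4\log(1+\eta)}\Big\rfloor .$$

**Theorem 1.** *Assume (1), $1<\beta<K$ and $0<r<r_*$, and let $Z^{(l)}$ follow (3). Fix a small $\varepsilon>0$. W.h.p. there are layers $L_1,\dots,L_K\le N$ such that the following hold for every $k$.*

*(i) **Denoising and its reversal.** For $l\le(1-\varepsilon)T$, $\mathrm{SNR}(Z_k^{(l)})$ is within a factor $C\sqrt{\log N}$ of*
$$\big(\delta\rho^l+\kappa^l/\sqrt N\big)^{-1}.$$

*(ii) **Sink.** For $L_k\le l\le L_k+J$, every token outside $C_k$ puts weight at least $1-1/N$ on token $s_k$ in head $k$.*

*(iii) **Depth.** We have*
$$(1-\varepsilon)T\le L_k\le(1+\varepsilon)T\quad\text{if }\beta\ge2+\eta,$$
$$N^{2/\beta-1-\varepsilon}\le L_k\le N^{2/\beta-1+\varepsilon}\quad\text{if }\beta<2 .$$
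*Before the respective lower bound, no foreign token puts weight more than $N^{-c}$ on any token.*

*(iv) **Collapse.** For $\max_jL_j+J\le l\le e^{\sqrt p}$ and $i\in C_k$,*
$$z_i^{(l)}=U_ka_i+\sum_{j\ne k}U_ja_{s_j}+O(p^{1/4}),\qquad \mathrm{SNR}(Z_k^{(l)})=\frac{1+o(1)}{\sqrt{K-1}} .$$

The proof is in Appendix A. We make three comments.

- **Denoising has a best depth.** In the range of (i), the SNR peaks at $N^{\vartheta+o(1)}$, where $\vartheta=\log(1/\rho)/(2\log(\kappa/\rho))$. The final SNR is below the input SNR by a factor $\delta$.
- **Denoising makes the sink common.** All foreign tokens choose the same key because the network has erased their differences. The sink's value is then written into each of them, so the final noise is essentially one constant vector per cluster.
- **The role of $\beta=2$.** A merged query $m$ gives total unnormalized weight about $ne^{\beta^2\|m\|^2/2}$ to own tokens and $(K-1)ne^{\beta\|m\|^2}$ to its copies. For $\beta<2$ the copies dominate, which delays the sink without preventing it.

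The thresholds $\beta=1$, $\beta=K$ and $r=r_*$ in Theorem 1 cannot be moved.

**Proposition 1.** *Assume (1) with $r>0$.*

*(i) If $\beta<1$, then w.h.p. under (3) every weight of a foreign token is at most $N^{-1+o(1)}$ for $l\le e^{\sqrt p}$, and the SNR is at least $c\sqrt N$ for $C\log N\le l\le e^{\sqrt p}$.*

*(ii) If $\beta\ge K$, or if $1<\beta<K$ and $r>r_*$, then each fixed layer of (3) w.h.p. decreases the SNR. So does each fixed layer $l$ of (2) with $(1+\eta)^{2l}\ge K$.*

### 3.2 Sinks without Rescaling

The unmodified iteration (2) forms the same sink on perfectly clean input.

**Theorem 2.** *Assume (1) with $\delta=0$, and let $Z^{(l)}$ follow (2). W.h.p., for every $k$ there is a layer*
$$L_k=(1+o(1))\sqrt{\frac{\log N}{2\log(1+\eta)}}$$
*with the following property. In head $k$, all weights of foreign tokens are at most $N^{-c}$ for $l\le L_k-2$, and every foreign token puts weight at least $1-1/N$ on $s_k$ for all $l\ge L_k$. Moreover, for $i\in C_k$,*
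$$\lim_{l\to\infty}(1+\eta)^{-l}z_i^{(l)}=U_ka_i+\sum_{j\ne k}U_ja_{s_j}+o(1).$$

Thus the SNR falls from infinity to $(1+o(1))/\sqrt{K-1}$, and the sink is permanent. Theorem 2 and Proposition 1 are proved in Appendix B.

## 4 Conclusion

Softmax subspace denoising merges the foreign tokens of each head. When $\beta>1$, it then moves them onto one predictable token. Taking $\beta<1$ prevents this for superpolynomially many layers.

The results are asymptotic, use the true subspaces in every layer, and have not been tested experimentally. Because keys and values are tied, our sinks carry full-size values, whereas sinks in trained language models often carry small ones [8]. We leave open the case $\beta=1$, the exact depth for $2\le\beta<2+\eta$, and the deep limit of (2) on noisy input.

## Appendix A. Proof of Theorem 1

By orthogonality, the coordinates $U_k^Tz_i\in\mathbb R^p$ of each head evolve on their own, by
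$$x\mapsto(1-\alpha)x+\alpha\frac{\sum_{x'}e^{\beta\langle x,x'\rangle}x'}{\sum_{x'}e^{\beta\langle x,x'\rangle}}, \tag{4}$$
where $x'$ runs over all current tokens. Fix a head. Its $n$ own tokens start at $a_1,\dots,a_n$, with mean $\bar a$. Its $M=(K-1)n$ foreign tokens are denoted $y_i$, with mean $m$ and diameter $\Delta$.

Put $\lambda=\log n$, so that $\lambda\le p^{1/8}$. Outside independence arguments, we relabel so that $s_k=1$. We take $\varepsilon<1/600$ sufficiently small. Constants in $O(\varepsilon)$ do not depend on $\varepsilon$, so it suffices to prove (iii) with $O(\varepsilon)$ in place of $\varepsilon$.

### A.1 Preliminary Results

Standard Gaussian bounds [18] and union bounds give, w.h.p.,
$$|\langle a_i,a_j\rangle-p\mathbf 1_{i=j}|\le C\sqrt{p\lambda},\qquad \|\bar a\|\asymp\sqrt{p/n},\qquad \Big\|\frac1n\sum_ja_ja_j^T-I\Big\|\le C\sqrt{p/n}, \tag{5}$$
$$\Big\|\sum_{j\in\mathcal J}a_ja_j^T\Big\|\le C\lambda|\mathcal J|\quad\text{whenever }|\mathcal J|=p^8. \tag{6}$$
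By convexity, all tokens have norm at most $2\sqrt p$ at all layers.

**Own tokens are frozen.** Suppose that $\langle a_j,y_i\rangle\le p-p^{2/3}$ for all $i,j$, and that each own token is within distance $1$ of its start. By (5), each own token then prefers itself to every other key by a margin $p^{2/3}/2$, so it moves by at most $e^{-2\sqrt p}$. As long as the first condition holds and $l\le e^{\sqrt p}$, we may therefore replace own tokens by the $a_j$, at a cost $n^{-\omega(1)}$ per update. The condition is immediate in Steps 1–4 below, where $\|y_i\|=O(\sqrt\lambda)$, and we check it in Step 5.

Define
$$S(v)=\sum_{j=1}^ne^{\langle v,a_j\rangle},\qquad \pi_j(v)=\frac{e^{\langle v,a_j\rangle}}{S(v)},\qquad G(v)=\sum_j\pi_j(v)a_j=\nabla\log S(v).$$
The first lemma says that the keys of small weight together return a multiple of the query.

**Lemma 1.** *Let $\theta\in[1/n,p^{-8}]$ be deterministic, and put $\omega_j=\pi_j^2/(\pi_j+\theta)$. W.h.p., simultaneously for all $\|v\|\le\sqrt p$,*
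$$G(v)=(1-\chi)v+\sum_j\omega_ja_j+O\big(p\sqrt{\lambda\theta}\big),\qquad 0\le\chi\le\min\Big\{1,\,2\sum_j\omega_j\Big\}.$$

*Proof.* Let $\psi(t)=1/(1+e^{-t})$. Fix $v$, a shift $|\tau|\le Cp$ and a unit vector $x$. Write $\psi_j,\psi_j'$ for the values of $\psi,\psi'$ at $\langle v,a_j\rangle-\tau$. By Gaussian integration by parts,
$$Y_j=\psi_j\langle x,a_j\rangle-\psi'_j\langle x,v\rangle$$
has mean zero. After multiplication by $\mathbf 1\{\|a_j\|\le2\sqrt p\}$, it has mean $O(e^{-cp})$ and absolute value at most $3\sqrt p\,\psi_j$.

If $n\mathbb E\psi_1\ge4/\theta$, Chernoff's bound gives $\mathbb P(\sum\psi_j\le2/\theta)\le e^{-1/(2\theta)}$. Otherwise the truncated sum has variance at most $Cp/\theta$. Since $1/\theta\ge p^8$, Bernstein's inequality shows that it exceeds $C_1p\sqrt{\lambda/\theta}$ in absolute value with probability at most $e^{-cC_1p\lambda}$.

An $n^{-3}$-net of triples $(v,\tau,x)$ has $e^{O(p\lambda)}$ points, and both sums are $O(np)$-Lipschitz. Taking $C_1$ large, we obtain w.h.p., for all $(v,\tau)$,
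$$\sum_j\psi_j\le1/\theta\quad\Longrightarrow\quad\Big\|\sum_j(\psi_ja_j-\psi_j'v)\Big\|\le Cp\sqrt{\lambda/\theta}.$$
Choose $\tau=\log(\theta S(v))$. Then $\psi_j=\pi_j/(\pi_j+\theta)$, so the premise holds. Also $\theta\psi_j=\pi_j-\omega_j$ and $\theta\psi_j'=\pi_j(1-\psi_j)^2$. Multiplying by $\theta$ proves the claim with $\chi=\sum_j\pi_j\psi_j(2-\psi_j)$. ∎

For a unit vector $u$, put $g_j=\langle u,a_j\rangle$ and $\Gamma_j=\sqrt{2\lambda}\,(g_1-g_j)$. Call $u$ *regular* if
$$|g_1-\sqrt{2\lambda}|\le1,\qquad \lambda^{-1/2}\le\Gamma_j\le5\lambda\ \ (j\ge2),\qquad \sum_je^{-\Gamma_j}\le\lambda .$$

**Lemma 2.** *W.h.p., every unit vector $u$ with $\max_j|\langle u-\bar a/\|\bar a\|,a_j\rangle|\le\lambda^{-5/4}$ is regular.*

*Proof.* The centered sample is independent of $\bar a$. Hence the projections $\langle\bar a/\|\bar a\|,a_j\rangle$ are distributed as i.i.d. standard normals $g_j^\circ$ plus a common $o_{\mathbb P}(1)$ shift. By classical extreme value theory [19],
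$$\sqrt{2\lambda}\,\max_j(\pm g_j^\circ)=2\lambda-\tfrac12\log\lambda+O_{\mathbb P}(1),$$
and $\sqrt{2\lambda}$ times the top spacing converges in law to an exponential variable. Markov's inequality gives $\sum_je^{\sqrt{2\lambda}g_j^\circ}=O_{\mathbb P}(n^2)$, so $\sum_je^{-\Gamma_j}=O_{\mathbb P}(\sqrt\lambda)$ in the direction of $\bar a$. Passing to $u$ changes each $\Gamma_j$ by $O(\lambda^{-3/4})$, which preserves all three conditions. ∎

**Lemma 3.** *W.h.p., for every regular $u$ and every $v$ within $p^{-1/2}$ of $\{su:0\le s\le(1-\varepsilon)\sqrt{2\lambda}\}$,*
$$\max_j\pi_j\le n^{-c},\qquad S(v)=ne^{\|v\|^2/2}(1+O(n^{-c})),$$
$$G(v)=\bar a+v+O(n^{-c}\|v\|),\qquad \Big\|\sum_j\pi_ja_ja_j^T\Big\|\le C(1+\|v\|^2).$$
*Here $C$ does not depend on $\varepsilon$.*

*Proof.* We prove the first three claims up to distance $2p^{-1/2}$. The function $R(v)=\log S(v)-\lambda-\|v\|^2/2$ vanishes at $0$ and has gradient $G(v)-v$. Follow the path from $0$ to $su$ and then to $v$. While $|R|\le1$,
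$$\max_j\pi_j\le C\exp(sg_1-\lambda-s^2/2)\le n^{-\varepsilon^2+o(1)}.$$
Apply Lemma 1 with $\theta=n^{-\varepsilon^2/2}$. Since $\sum_j\omega_j\le\max_j\pi_j/\theta$, it gives $\|G(v)-v\|\le n^{-\varepsilon^2/4+o(1)}$. Integrating shows that $|R|\le n^{-\varepsilon^2/5}$ along the whole path.

This proves the first two claims, and the third when $\|v\|\ge n^{-\varepsilon^2/10}$. For smaller $v$, Taylor's formula and (5) give $G(v)=\bar a+v+O(\sqrt{p/n}\,\|v\|+p^{3/2}\|v\|^2)$, which suffices.

Finally, for $\|x\|=p^{-1/2}$,
$$1+\tfrac12\sum_j\pi_j\langle x,a_j\rangle^2\le\frac{S(v+x)+S(v-x)}{2S(v)}\le1+\frac{C(1+\|v\|^2)}p .\qquad∎$$

Given a regular $u$, call $b\in\mathbb R^n$ *admissible* if $0\le b_j\le b_1e^{-\Gamma_j/2}$ for all $j$ and $\sum_jb_j\le p^{1/6}b_1$. Admissible vectors form a convex cone. Write $V(b)=\sum_jb_ja_j$. From now on, $\omega$ and $\chi$ refer to $\theta=p^{-8}$, so the error in Lemma 1 is $O(p^{-2})$.

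**Lemma 4.** *Assume (5), and let $u$ be regular.*

*(i) If $\pi_j/\pi_1\le e^{-(1-2\varepsilon)\Gamma_j}$ for all $j$, then $\omega$ is admissible. In particular, $\chi\le2p^{1/6}\omega_1$.*

*(ii) If $b$ is admissible, then $\langle V(b),a_1\rangle=(1+o(1))pb_1$ and $\langle V(b),a_1-a_j\rangle\ge pb_1\min\{\Gamma_j,1\}/8$.*

*Proof.* (i) With $x=\pi_j/\pi_1\le1$,
$$\omega_j/\omega_1\le\min\{x,2x^2/\theta\}\le(2/\theta)^{3\varepsilon}x^{1+3\varepsilon}\le2p^{24\varepsilon}e^{-\Gamma_j}.$$
The first inequality gives $\omega_j\le\omega_1e^{-\Gamma_j/2}$. Summing the last bound gives $\sum_j\omega_j\le2\lambda p^{24\varepsilon}\omega_1\le p^{1/6}\omega_1$.

(ii) By (5), $\langle V(b),a_j\rangle=pb_j+O(p^{2/3}\sqrt\lambda\,b_1)$, and the error is $o(pb_1\lambda^{-1/2})$. Moreover, $b_1-b_j\ge b_1\min\{\Gamma_j,1\}/4$. ∎

### A.2 Proof of Theorem 1

#### Step 1. The first $T_1=\lfloor(1-\varepsilon)T\rfloor$ layers

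We compare the foreign tokens with independent trajectories, as in propagation of chaos [20]. Put $\zeta=\sqrt{\lambda/p}$, and let $\mathcal I$ denote any foreign cluster. Condition each input $y_i^0$ on $\|y_i^0\|=r(1+O(\zeta))$. This changes their joint law by $o(1)$ in total variation, and they remain i.i.d. and rotation invariant.

*Reference trajectories.* Set $\xi_i^0=y_i^0$ and $\xi_i^{l+1}=(1-\alpha)\xi_i^l+\alpha F_l(\xi_i^l)$, where
$$P_l=\tfrac1K\mathcal N(0,I)+\big(1-\tfrac1K\big)\mathrm{Law}(\xi_i^l),\qquad \Psi_l(y)=\int e^{\beta\langle y,x\rangle}dP_l(x),\qquad F_l=\beta^{-1}\nabla\log\Psi_l .$$
These trajectories are i.i.d., rotation invariant and independent of the $a_j$. Each stays on its initial ray.

For bounded $y$ and bounded rotation-invariant $\xi$, the function $\mathbb Ee^{\beta\langle y,\xi\rangle}$ has Hessian $O(1/p)$ and zero gradient at the origin. With $w(s)=1/(1+(K-1)e^{-\beta^2s^2/2})$ evaluated at $\|y\|$, it follows that
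$$\begin{aligned}\Psi_l(y)&=(e^{\beta^2\|y\|^2/2}+K-1)/K+O(1/p),\\ F_l(y)&=(\beta w+O(1/p))\,y,\\ \nabla F_l(y)&=\beta wI+\beta^3w(1-w)yy^T+O(1/p).\end{aligned} \tag{7}$$
Define $r_0=r$ and
$$w_l=w(r_l),\qquad \rho_l=1-\alpha+\alpha\beta w_l,\qquad r_{l+1}=\rho_lr_l .$$
The condition $r<r_*$ says exactly that $\beta w(r)<1$. Since $w$ is increasing, $r_l$ decays geometrically. Thus $w_l=1/K+O(r_l^2)$ and $r_l\asymp\rho^l$.

By (7), one layer multiplies $|\log(\|\xi_i^l\|/r_l)|$ by at most $1+Cr_l^2$ and adds $O(1/p)$. Hence $\|\xi_i^l\|=r_l(1+O(\zeta))$ for $l\le T_1$. The directions are independent and uniform, so w.h.p., at all these layers,
$$|\langle\xi_i,\xi_{i'}\rangle|\le C\zeta\ \ (i\ne i'),\qquad |\langle\xi_i,a_j\rangle|\le C\sqrt\lambda,\qquad \|\mathrm{avg}_{\mathcal I}\,\xi_i\xi_i^T\|\le C/p. \tag{8}$$
The last bound and Cauchy–Schwarz give, for any scalars $\sigma_i$,
$$\|\mathrm{avg}_{\mathcal I}\,\sigma_i\xi_i\|\le Cp^{-1/2}\max_i|\sigma_i|. \tag{9}$$

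*Sampling errors.* Let $\tilde P_l$ be the empirical law of the $a_j$ and the $\xi_i^l$, and put
$$f_i^l=\Psi_l(\xi_i)^{-1}\int e^{\beta\langle\xi_i,x\rangle}\big(x-F_l(\xi_i)\big)\,d(\tilde P_l-P_l)(x).$$
For $n$ independent centered variables with bounded tenth moments, the Fuk–Nagaev inequality [21] bounds the probability that their sum exceeds $t$ in absolute value by $Cnt^{-10}+2e^{-ct^2/n}$. Apply it conditionally on $\xi_i$, whose own term is $O(1/n)$. W.h.p., every entry of
$$\int e^{\beta\langle\xi_i,x\rangle}x^{\otimes q}\,d(\tilde P_l-P_l),\qquad q=0,1,2,$$
is $O(\sqrt{\lambda/n})$ for all $i$ and $l\le T_1$. In particular, $\|f_i^l\|\le C\sqrt{p\lambda/n}$. By the bounded differences inequality, the foreign part of the integral with $q=1$ has *norm* $O(\sqrt{\lambda/n})$, as does $\mathrm{avg}_{\mathcal I}\,\xi_i$.

We claim that w.h.p.
$$\mathrm{avg}_{\mathcal I}f_i^l=w_l\bar a+O(\lambda/\sqrt n). \tag{10}$$
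Let $H(a)=\mathrm{avg}_{\mathcal I}\,e^{\beta\langle\xi_i,a\rangle}$, and take expectations over $a\sim\mathcal N(0,I)$. By the preceding bounds, the left side of (10) equals, up to $O(\lambda/\sqrt n)$,
$$\frac1{e^{\beta^2r_l^2/2}+K-1}\cdot\frac1n\sum_j\big(H(a_j)a_j-\mathbb E[H(a)a]\big).$$
Here $\mathbb EH=e^{\beta^2r_l^2/2}(1+O(\zeta))$, and
$$\mathrm{Var}\,H=\mathrm{avg}_{i,i'\in\mathcal I}\,e^{\beta^2(\|\xi_i\|^2+\|\xi_{i'}\|^2)/2}\big(e^{\beta^2\langle\xi_i,\xi_{i'}\rangle}-1\big)=O(1/p).$$
For the last estimate, use $e^x-1\le x+Cx^2$, then (9) for the linear term and (8) for the quadratic one. Thus $\mathbb E[(H-\mathbb EH)^2\|a\|^2]=O(1)$. By Chebyshev's inequality, replacing $H$ by $\mathbb EH$ costs at most $\lambda/\sqrt n$, except with probability $O(\lambda^{-2})$. A union bound over the $O(\lambda)$ layers proves (10).

*Linearization.* Put $d_i=y_i-\xi_i$ and $\|d\|_\infty=\max_i\|d_i\|$. While $\|d^l\|_\infty\le1/p$, Taylor expansion of (4) and the sampling bounds give
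$$d^{l+1}=\mathcal L_ld^l+\alpha f^l+O\big(n^{o(1)}(\|d^l\|_\infty+n^{-1/2})^2\big), \tag{11}$$
where
$$(\mathcal L_ld)_i=(1-\alpha)d_i+\alpha\nabla F_l(\xi_i)d_i+\alpha\sum_{i'}\frac{e^{\beta\langle\xi_i,\xi_{i'}\rangle}}{N\Psi_l(\xi_i)}\Big[d_{i'}+\beta\langle\xi_i,d_{i'}\rangle\big(\xi_{i'}-F_l(\xi_i)\big)\Big].$$
The operator $\mathcal L_l$ does not depend on the $a_j$. The weights in the sum equal $(1-w_l)(1+O(\zeta))/M$, apart from the weight $O(1/n)$ at $i'=i$. By (7)–(9),
$$(\mathcal L_ld)_i=\rho_ld_i+\alpha(1-w_l)\,\mathrm{avg}\,d+\sigma_i\xi_i+O(\zeta\|d\|_\infty),\qquad |\sigma_i|\le C\|d\|_\infty, \tag{12}$$
where $\mathrm{avg}$ runs over all foreign tokens. Put $\kappa_l=\rho_l+\alpha(1-w_l)=\kappa+O(r_l^2)$. Then $\mathcal L_l$ has norm at most $\kappa+C(r_l+\zeta)$. Since $\sum r_l<\infty$ and $\lambda\zeta\to0$, a product of $q\le T_1$ consecutive operators has norm at most $C\kappa^q$.

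Let $\hat d$ solve (11) without the remainder, starting from $\hat d^0=0$. Induction gives
$$\|\hat d^l\|_\infty\le C\kappa^l\sqrt{p\lambda/n},\qquad \|d^l-\hat d^l\|_\infty\le n^{o(1)}\kappa^{2l}/n\le n^{-\varepsilon/3}\kappa^l/\sqrt n. \tag{13}$$
Define $\gamma_0=0$ and $\gamma_{l+1}=\kappa_l\gamma_l+\alpha w_l$, so that $\gamma_l\asymp\kappa^l$ for $l\ge1$. By (9), (10) and (12), one layer multiplies $\max_{\mathcal I}\|\mathrm{avg}_{\mathcal I}\hat d^l-\gamma_l\bar a\|$ by at most $\kappa_l$ and adds $O(\kappa^l\lambda/\sqrt n)$. Therefore
$$\mathrm{avg}_{\mathcal I}\,y_i^l=\gamma_l\bar a+O(\lambda^2\kappa^l/\sqrt n). \tag{14}$$

By (13), the root mean square of $\|y_i^l\|$ over $\mathcal I$ is $r_l(1+o(1))+O(\kappa^l\sqrt{p\lambda/n})$. By (14), it is at least $c\kappa^l\sqrt{p/n}$ for $l\ge1$. It is thus within a factor $C\sqrt\lambda$ of $r_l+\kappa^l\sqrt{p/n}$. Own tokens have norm $(1+o(1))\sqrt p$, and (i) follows. By (8) and (13), all weights of foreign tokens so far are at most $n^{-1+o(1)}$.

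#### Step 2. The foreign tokens merge in a regular direction

All foreign tokens are moved by the same map (4). Its Jacobian in the query is $(1-\alpha)I+\alpha\beta\,\mathrm{Cov}$, where $\mathrm{Cov}$ is the attention-weighted covariance of the keys.

From a layer $T_0=O(\log p)$ to $T_1$, we have $\|y_i\|\le1/p$. Queries in this ball have weights $(1+o(1))/N$, so $\|\mathrm{Cov}\|\le1/K+o(1)$. Each of these layers multiplies $\Delta$ by at most $\rho+o(1)$. Hence
$$\Delta_{T_1}\le n^{-\nu+O(\varepsilon)},\qquad \nu=\frac{\log(1/\rho)}{2\log\kappa}>0.$$

At layer $T_1$, write $m=\gamma_{T_1}\bar a+Q$ and $u=m/\|m\|$. We use a leave-one-out argument. Obtain $Q^{(j)}$ from $\mathrm{avg}(\xi+\hat d)-\gamma_{T_1}\bar a$ by deleting the terms containing $a_j$ from $\bar a$ and from all the $f_i^l$. By (8), each deleted term has norm at most $n^{-1+o(1)}$. With (13), this gives $\|Q-Q^{(j)}\|\le n^{-c}\kappa^{T_1}/\sqrt n$.

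Since $Q^{(j)}$ is independent of $a_j$, w.h.p. $|\langle Q^{(j)},a_j\rangle|\le2\sqrt\lambda\|Q^{(j)}\|$ for all $j$. Together with (14), this yields
$$\max_j|\langle u-\bar a/\|\bar a\|,a_j\rangle|\le C\lambda^{5/2}/\sqrt p\le C\lambda^{-3/2}.$$
Thus $u$ is regular by Lemma 2. Also $\|m\|=n^{-\varepsilon/2+o(1)}$.

#### Step 3. Growth under diffuse attention

From here on, a prime denotes the next layer, and $S,\pi,\omega,\chi,G$ are evaluated at $\beta m$. Suppose $\Delta\le n^{-\nu/2}$. Replacing every foreign token by $m$ changes the logits by $O(\sqrt p\,\Delta)$. Bounding $\mathrm{Cov}$ by the second moment about $m$, we obtain
$$m'=m+h(G-m)+O(p\Delta)+n^{-\omega(1)},\qquad h=\frac{\alpha S}{S+Me^{\beta\|m\|^2}}, \tag{15}$$
$$\Delta'\le\Big(1-\alpha+o(1)+Ch\Big\|\sum_j\pi_j(a_j-m)(a_j-m)^T\Big\|\Big)\Delta. \tag{16}$$
Start from $\mu=\|m\|$ at layer $T_1$, and define
$$\mu'=(1+h(\beta-1))\mu,\qquad E=m-\mu u,\qquad t=\beta\mu/\sqrt{2\lambda}.$$
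Let $l_0$ be the first layer with $t\ge1-\varepsilon$. We show by induction up to $l_0$ that
$$\|E\|\le n^{-c}\mu,\qquad \sum_{l\ge T_1}\Delta_l\le n^{-\nu+O(\varepsilon)}. \tag{17}$$

Given (17), Lemma 3 applies before $l_0$. All weights of foreign tokens are at most $n^{-c}$, the factor in (16) is at most $1-\alpha+o(1)+Ch(1+\mu^2)$, and
$$h=\frac{\alpha(1+o(1))}{1+(K-1)e^{\beta(1-\beta/2)\mu^2}}=\frac{\alpha(1+o(1))}{1+(K-1)n^{(2/\beta-1)t^2}}. \tag{18}$$
It takes $O(\varepsilon\lambda)$ layers for $\mu$ to exceed any given constant, and each multiplies $\Delta$ by $O(1)$. If $\beta\ge2$, only $O(\log\lambda)$ layers remain, each with factor $O(\lambda)$. If $\beta<2$, the factor is at most $1-\alpha/2$ once $\mu$ exceeds a large constant. This proves the second bound in (17).

By Lemma 3 and (15), one layer increases $\|E\|/\mu$ by at most $O(hn^{-c})+O(n^{\varepsilon}\Delta)+n^{-\omega(1)}$. Since $\sum h=O(\lambda)$, the first bound follows.

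For $\beta\ge2$ we have shown that $l_0=(1+O(\varepsilon))T$. For $\beta<2$, (18) and $\sum h=O(\lambda)$ give $l_0\le C\lambda n^{2/\beta-1}$. Conversely, crossing $1-2\varepsilon\le t\le1-\varepsilon$ requires $\sum h\ge c\varepsilon$ over that range. Hence
$$n^{2/\beta-1-O(\varepsilon)}\le l_0\le C\lambda n^{2/\beta-1}\qquad(\beta<2).$$

#### Step 4. Crossing the condensation threshold

We now write $m=\mu u+V(b)+E$, with $b=0$ at layer $l_0$ and
$$A=1-h+h\beta(1-\chi),\qquad \mu'=A\mu,\qquad b'=Ab+h\omega .$$
Keep $t=\beta\mu/\sqrt{2\lambda}$. Put $X=\beta pb_1$, which measures the extra logit gained by token $1$. Let $L$ be the first layer with $b_1\ge p^{-7/10}$. We prove by induction that, for $l_0\le l<L$,
$$1-\tfrac32\varepsilon\le t\le\beta,\qquad b\text{ is admissible},\qquad \|E\|\le1/p,\qquad \Delta\le n^{-\nu/2}. \tag{19}$$
Sums below run over layers for which (19) is already known.

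*(a) Token 1 keeps its lead.* By (19) and Lemma 4(ii),
$$\log(\pi_1/\pi_j)\ge(t-o(1))\Gamma_j+X\min\{\Gamma_j,1\}/8. \tag{20}$$
By Lemma 4(i), $\omega$ is admissible, and hence so is $b'$. Since $\chi\le2p^{1/6}\omega_1$ and $b_1<p^{-7/10}$,
$$b_1'\ge b_1+h\omega_1/2. \tag{21}$$
Excluding layer $L-1$, we therefore have $\sum h\omega_1\le2p^{-7/10}$ and $\sum h\chi=o(1)$. Between any two layers before $L$, $t$ is thus multiplied by $(1+o(1))\prod(1+h(\beta-1))$. In particular, $t\ge1-\varepsilon-o(1)$.

*(b) The total step is small.* Call a layer *condensed* if $t\ge1+\varepsilon$ or $X\ge80\varepsilon\lambda$. In such a layer, (20) and $\Gamma_j\le5\lambda$ give $\pi_j/\pi_1\le2e^{-\Gamma_j}$. Hence $\pi_1\ge1/(2\lambda)$ and $\omega_1\ge1/(4\lambda)$. By (a), the condensed layers other than $L-1$ have $\sum h=o(1)$.

Uncondensed layers have $t<1+\varepsilon$, so all but the last of them together have $\sum h=O(\varepsilon)$. Consequently,
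$$\sum h=O(\varepsilon)\quad\text{after omitting at most two layers.} \tag{22}$$
Let $h_*\le\alpha$ be the step at the last uncondensed layer, counting $l_0-1$ as uncondensed. Before $L$,
$$t\le(1+2\varepsilon)(1+h_*(\beta-1))\le\beta-c. \tag{23}$$

*(c) The number of layers.* We have $\|V(b)\|\le2p^{2/3}b_1=o(1)$. With $\varphi(t)=2t(1-t/\beta)$, this gives
$$\Phi:=\beta\langle m,a_1-m\rangle=(\varphi(t)+o(1))\lambda+(1+o(1))X,\qquad h=\frac{\alpha}{1+M\pi_1e^{-\Phi}}. \tag{24}$$
So $h\ge c\min\{1,n^{\varphi(t)-1-o(1)}\}$. Combining this with (22) bounds the duration.

- For every $\beta\in(1,K)$, (23) gives $\varphi(t)\ge c$, so $L-l_0\le n^{1-c}$.
- If $\beta\ge2+\eta$, then $1+\alpha(\beta-1)\le\beta-1$. The function $\varphi$ is concave and $\varphi(1)=\varphi(\beta-1)=2-2/\beta>1$. Hence $h\ge c$ and $L-l_0=O(1)$.
- If $\beta<2$, an uncondensed layer has $S\le n^{2+O(\varepsilon)}$ by (20), while $Me^{\beta\|m\|^2}\ge n^{1+2/\beta-O(\varepsilon)}$. Together with (18) at layer $l_0-1$, this gives $h_*=o(1)$. Hence $t=1+O(\varepsilon)$ and $L-l_0\le n^{2/\beta-1+O(\varepsilon)}$.

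*(d) The foreign tokens stay together.* The weights $\pi_j-\omega_j$ are at most $p^{-8}$ and sum to at most one. By (6), $\|\sum_j(\pi_j-\omega_j)a_ja_j^T\|\le C\lambda$. The norm of $\sum_j\omega_ja_ja_j^T$ is the spectral radius of $(\langle a_i,a_j\rangle\omega_j)_{i,j}$, whose absolute row sums are at most $2p\omega_1$. Since $\|m\|^2=O(\lambda)$, the factor in (16) is at most
$$1-\alpha+o(1)+Ch(\lambda+p\omega_1).$$
Call a layer *slow* if $hp$ is below a small constant, chosen so that this factor is at most $1-\alpha/2$. By (22), only $O(p)$ layers are not slow. By (21), each has factor at most
$$\min\{Cp,\ \exp(Ch\lambda+C(X'-X))\}.$$

We claim that $\sum(X'-X)=O(\varepsilon\lambda)$ over these layers, after omitting boundedly many. Since $X$ increases, this is clear for those with $X<80\varepsilon\lambda$. Let $l_*$ be the first remaining non-slow layer, if there is one. There $h\ge c/p$ and $\pi_1\ge1/(2\lambda)$, so (24) gives $\Phi\ge(1-o(1))\lambda$.

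All later layers are condensed, so $t$ changes by $o(1)$ before $L$. Once $X$ has grown by a further $\varepsilon\lambda$, (24) gives $\Phi\ge(1+\varepsilon/2)\lambda$. Then $h\omega_1\ge c/\lambda>p^{-7/10}$, so that layer is $L-1$. This proves the claim.

With (22), the non-slow factors therefore multiply to at most $n^{O(\varepsilon)}p^{O(1)}$, and $\sum\Delta_l\le n^{-\nu+O(\varepsilon)}$. Finally, Lemma 1 and (15) give
$$E'=AE+O(hp^{-2})+O(p\Delta)+n^{-\omega(1)}.$$
Products of consecutive factors $A$ are bounded, so $\|E\|=O(p^{-2})$. This closes the induction. Admissibility and the bounds on $E$ and $\Delta$ also hold at layer $L$, where $0\le t\le\beta^2$.

Set $L_k=L$. Steps 1, 3 and 4(c) prove (iii) and $L_k\le N$.

#### Step 5. The sink and the collapse

At layer $L$ we have $pb_1\ge p^{3/10}$ and $\sum_jb_j\le\alpha+o(1)$. By Lemma 4(ii),
$$\|V(b)\|^2=\sum_jb_j\langle V(b),a_j\rangle\le(\alpha+o(1))pb_1.$$
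Since $\mu^2$ and $\mu g_1$ are $O(\lambda)=o(pb_1)$, it follows that
$$\min_{j\ge2}\langle m,a_1-a_j\rangle\ge D,\qquad \langle m,a_1-m\rangle\ge D,\qquad \langle m,a_1\rangle\le(\alpha+o(1))p, \tag{25}$$
with $D=p^{1/5}\gg\lambda$.

Consider the points $m(\varrho)=a_1+\varrho(m-a_1)$ for $0<\varrho\le1-\alpha$. For any $D\ge0$, (25) and (5) imply, for $j\ge2$,
$$\begin{aligned}&\langle m(\varrho),a_1-a_j\rangle\ge cp,&&\langle m(\varrho),a_1-m(\varrho)\rangle\ge c\varrho p,\\ &\langle a_j,a_j-m(\varrho)\rangle\ge cp,&&\langle a_1,a_1-m(\varrho)\rangle\ge c\varrho p.\end{aligned} \tag{26}$$
For the second bound, note that its left side equals $\varrho[(1-\varrho)\langle a_1,a_1-m\rangle+\varrho\langle m,a_1-m\rangle]$.

For $q\le J$ we have $(1-\alpha)^q\ge p^{-1/4}$. By induction using (25) and (26), at layer $L+q$ all foreign tokens lie within $n^{-c}$ of $m((1-\alpha)^q)$ and put weight $1-n^{-\omega(1)}$ on token $1$. Own tokens remain frozen, since $c\varrho p\ge cp^{3/4}$. This proves (ii).

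At layer $L+J$, token $1$ and all foreign tokens lie in a ball of radius $O(p^{1/4})$ about $a_1$. Inner products within this group are $p-O(p^{3/4})$, while those with any other own token are $O(p^{3/4})$. Each token thus puts weight at most $Ne^{-\beta p/2}$ outside its group, where every other own token forms a group by itself. By convexity, the radius of each group's ball grows by at most $e^{-\beta p/3}$ per layer. This proves the expansion in (iv). The SNR formula follows from $\|a_i\|=(1+o(1))\sqrt p$. ∎

## Appendix B. Proofs of the Remaining Results

### B.1 Proof of Theorem 2

Divide layer $l$ by $(1+\eta)^l$, so that (4) holds with $\beta_l=(1+\eta)^{2l}$. All foreign tokens equal one point $m_l$, with $m_0=0$. The direction $u=\bar a/\|\bar a\|$ is regular. Define $h_l$ as in (15), and set
$$\mu_0=0,\qquad \mu_{l+1}=(1+h_l(\beta_l-1))\mu_l+h_l\|\bar a\|.$$
Let $l_0$ be the first layer with $\beta_l\mu_l\ge(1-\varepsilon)\sqrt{2\lambda}$.

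*Before $l_0$.* By induction, Lemma 3 applies and the relative error $\|m_l-\mu_lu\|/\mu_l$ grows by $O(n^{-c})$ per layer. All weights of foreign tokens are at most $n^{-c}$. The first formula in (18) gives $h_l\ge\alpha/(2K)$, because $\mu_l=o(1)$ in the boundedly many layers with $\beta_l<2$. Hence $\mu_{l+1}\asymp\beta_l\mu_l$ for $l\ge1$, and
$$\log\mu_l=-\lambda/2+l^2\log(1+\eta)+O(l)+o(\lambda).$$
It follows that $l_0=(1+o(1))\sqrt{\lambda/(2\log(1+\eta))}$ and $B:=\beta_{l_0}=e^{\Theta(\sqrt\lambda)}$.

*Layer $l_0$.* Put $s=B\mu$. The recursion gives $\mu\le\alpha\sqrt{2\lambda}$. Also $Bm=su+O(n^{-c})$, so token $1$ is the best own key for $m$. We claim that $G=G(Bm)$ satisfies
$$h=\alpha-o(1),\qquad \min_{j\ge2}\langle G,a_1-a_j\rangle\ge c\lambda^{-1/2},\qquad \langle G-m,a_1\rangle\ge\lambda. \tag{27}$$

If $s\ge\lambda^3$, the logit of token $1$ exceeds every other own logit by $\lambda^2/2$. It exceeds the foreign logit by $s(g_1-\mu)-o(1)\ge\lambda^3$. Thus $G=a_1+o(1)$, and (27) holds.

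If $s<\lambda^3$, then $\mu g_1=o(1)$. The lead over the foreign logit is at least $(2-3\varepsilon)\lambda$, which gives the first claim. Lemmas 1 and 4 give $G=(1-\chi)su+V(\omega)+O(p^{-2})$ with $\omega$ admissible. Either $\chi\le1/2$ or $\omega_1\ge p^{-1/6}/4$, and each case gives the second claim. Finally, $\chi sg_1\le p\omega_1/2$ implies $\langle G,a_1\rangle\ge sg_1-o(1)$, which gives the third.

*After $l_0$.* Put $L=l_0+1$, so that $m_L=(1-h)m+hG$ up to $n^{-\omega(1)}$. By (27), token $1$ leads the other own keys for $m_L$ by $c\lambda^{-1/2}$. Hence $\langle m_L,G\rangle\le\langle m_L,a_1\rangle$. Also $\langle m_L,m\rangle\le\langle m,a_1\rangle+o(1)$, since both $\|m\|^2$ and $\langle G,m\rangle$ are at most $\langle m,a_1\rangle$. Therefore
$$\langle m_L,a_1-m_L\rangle\ge(1-h)h\langle G-m,a_1\rangle-o(1)\ge c\lambda .$$
So $m_L$ satisfies (25) with $D=c\lambda^{-1/2}$, and (26) follows.

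We show by induction that, at layer $L+q$, foreign tokens prefer token $1$, and own tokens prefer themselves, by a logit margin of at least $\lambda^2(1+\eta)^q$. This margin makes the update differ from hard attention by at most $4\sqrt p\,N\exp(-\lambda^2(1+\eta)^q)$. These errors sum to $n^{-\omega(1)}$, even after multiplication by $(1+\eta)^{q+1}$.

Hence own tokens stay within $n^{-\omega(1)}$ of their starts, and the current position $x_1$ of token $1$ satisfies
$$m_{L+q}-x_1=(1+\eta)^{-q}\big(m_L-a_1+n^{-\omega(1)}\big).$$
By (25) and (26), all the logit margins are at least $cB\lambda^{-1/2}(1+\eta)^q$, which closes the induction. Own tokens converge because their displacements are summable, and $m_l-x_1\to0$. This proves the theorem with $L_k=L$. ∎

### B.2 Proof of Proposition 1

(i) For $\beta<1$ we have $\rho_l\le1-\alpha+\alpha\beta<1$ for every $r$, and $\kappa_l<1$. The comparison in Step 1 gives $\|d^l\|_\infty\le n^{-1/2+o(1)}$ for $l=O(\log p)$. Thus all weights of foreign tokens are at most $n^{-1+o(1)}$ until $R=\max_i\|y_i\|$ falls below $1/p$.

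While $R\le1/p$, all these weights are $(1+o(1))/N$, and $\|G(\beta y_i)\|\le\|\bar a\|+(\beta+o(1))R$. Therefore
$$R'\le(\kappa+o(1))R+\|\bar a\|.$$
Since $\kappa<1$, the bound $R\le1/p$ persists for $l\le e^{\sqrt p}$, and $R=O(\sqrt{p/n})$ after $C\lambda$ layers. Both claims follow.

(ii) Over a fixed number of layers, the comparison $y_i^l=\xi_i^l+o(1)$ in Step 1 holds for any $r>0$ and any fixed positive $\beta_l$. The ratio of consecutive SNRs therefore converges in probability to
$$\frac{r_l}{r_{l+1}}=\frac1{1-\alpha+\alpha\beta_lw_l}.$$
If $\beta_l\ge K$, this is below one because $w_l>1/K$. If $\beta_l=\beta\in(1,K)$ and $r>r_*$, then $r_l$ increases and $\beta w_l>1$ at every layer. ∎
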